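# How Many Consensus Rounds Does RESIST Need? Divergence with Identical Losses and an Exponent of Optimal Order

Claude

*Autonomous unpublished manuscript*

## Abstract

RESIST protects decentralized learning against man-in-the-middle (MITM) attacks by running $J-1$ rounds of coordinate-wise trimmed-mean consensus before each gradient step. Its guarantees assume bounded iterates and require $J$ to be doubly exponential in the number of nodes $M$. We determine how far this requirement can be lowered on undirected networks with $b$ attacked links per node. Even when all nodes hold the same strongly convex quadratic loss, an attack on a fixed set of links can make RESIST diverge for $J$ as large as $(b+1+\sqrt{b^2+2b})^{M-O(b)}/\mathrm{poly}(M)$. Conversely, $J=O(b\log(b+1))^M$ suffices on every admissible network, whatever its degrees, and no boundedness assumption is needed. This also improves the classical $M^{O(M)}$ bound on the convergence time of trimmed-mean consensus. The threshold is therefore $\exp(\Theta(M\log(b+1)))$, and it equals $b^{(1+o(1))M}$ when $1\ll b\ll M$. We identify exactly which quadratic losses incur this cost. We also prove divergence on ordinary networks of large diameter, including ring lattices, and with i.i.d. data of any sample size.

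## 1 Introduction

In decentralized empirical risk minimization, each node alternates between descending its own loss and averaging its model with those of its neighbors. When messages can be altered in transit, a standard defense is to discard the extreme values in each coordinate before averaging. The RESIST algorithm of Fang, Dixit, Bajwa, and Gürbüzbalaban (2026) repeats this screening $J-1$ times per gradient step. Its authors prove geometric convergence for strongly convex losses, with no residual error when the losses coincide. Their theorems assume that the iterates stay bounded and that

$$
J>\frac{\tau M\log\big(2M^{3/2}(\sqrt M+1)\big)}{-\log(1-\beta^{\tau M})}+\tau M+2, \tag{1}
$$

where $\beta\le 1/4$, and $\tau\ge 3^M$ counts the filtered versions of the network.

Their experiments use $J\le 51$, and they describe (1) as conservative. One might therefore expect a polynomial threshold, at least when the losses are identical and each node could solve the problem alone. We show that no such threshold exists. An attacker can use the network as a memory that stores a disagreement for exponentially many rounds. It can then rearrange that disagreement, coordinate by coordinate, so that the next gradient step enlarges it.

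### 1.1 Relation to prior works

Condition (1) descends from the matrix analysis of trimmed-mean consensus by Vaidya (2012). The propagation argument of Vaidya, Tseng, and Liang (2012) gives the better convergence time $D^{O(M)}$, where $D$ is the maximum degree. So does the theory of rooted dynamic networks (Charron-Bost, Függer, and Nowak, 2015). On dense networks this is $M^{O(M)}$, even for $b=1$. We know of no better bound that holds for all undirected networks on which trimming reaches consensus. Fast rates are available for other robust gossip rules under a spectral condition (Gaucher, Dieuleveut, and Hendrikx, 2024).

Plain averaging can take exponential time on directed or time-varying graphs (Olshevsky and Tsitsiklis, 2009, 2013). Our slow networks use the same basic mechanism, a walk that must move against a drift. Slow averaging alone does not harm optimization with identical losses, because averaging cannot increase the largest distance to the minimizer. Our divergence results require coordinate-wise screening as well.

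Lower bounds for robust learning typically exploit heterogeneity and vanish for identical losses (Allouah et al., 2023; Ruan, Wang, and Liu, 2026). Kuwaranancharoen and Sundaram (2023) prove convergence of trimmed-mean gradient descent under a dimension-dependent restriction on the condition number. Our examples show that such a restriction cannot simply be dropped. Our criterion for the hard quadratics involves the spectral radius that governs asynchronous linear iterations (Chazan and Miranker, 1969). Table 1 compares the bounds.

| Work | Networks | Number of rounds |
|---|---|---|
| Vaidya (2012); Fang et al. (2026) | Directed | Doubly exponential suffices |
| Vaidya et al. (2012); Charron-Bost et al. (2015) | Directed | $D^{O(M)}$ suffices for consensus |
| **Theorems 3.2 and 4.1** | Undirected, any degrees | $O(b\log(b+1))^M$ suffices |
| **Theorem 5.1** | Undirected, worst case | RESIST can diverge at $J=(2b+1)^{M-O(b)}/\mathrm{poly}(M)$ |
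| **Theorem 5.4** | Undirected, large diameter | RESIST can diverge at $J/h=e^{\Omega(b\,\mathrm{diam}/D)}/\mathrm{poly}(M)$ |

*Table 1: Round requirements for trimmed-mean methods. Here $h$ is the stepsize.*

### 1.2 Our contributions

First, we bound the convergence time of trimmed-mean consensus on undirected networks by an exponential whose base depends only on $b$. This bound holds against attacks that move between links. It yields convergence of RESIST without assuming bounded iterates.

Second, we prove a lower bound whose exponent has the same order, using only a static attack. For $b=1$ and large $M$, the threshold for $J$ lies between $3.73^M$ and $13.4^M$. We do not determine the exact base.

Third, we show that the instability occurs on a broad class of networks of large diameter. It also occurs with i.i.d. data and a common initialization.

### 1.3 Notation

Logarithms are natural. For a vector $x$, let $\operatorname{osc}(x)=\max_jx_j-\min_jx_j$. For a matrix $A$, $|A|$ is its entrywise absolute value and $\operatorname{spr}(A)$ is its spectral radius. The Euclidean norm is $\|\cdot\|_2$. An unmarked $\|\cdot\|$ denotes the largest absolute entry of a network state, or the operator norm this induces.

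### 1.4 Organization

Section 2 states the problem. Sections 3 and 4 give the upper bounds, and Section 5 gives the lower bounds. Section 6 treats i.i.d. data, and Section 7 concludes. The longer proofs are in Appendices A–D.

## 2 Problem Formulation

### 2.1 System model

The network $\mathcal G$ is an undirected graph on $M$ nodes, and each edge carries one link in each direction. Node $j$ has degree $D_j$, a loss $f_j:\mathbb R^d\to\mathbb R$, and a model $w_j$. Fix $b\ge1$ and put $n_j=D_j-2b+1$.

In a *round*, every node sends its model to its neighbors. In each coordinate, node $j$ discards the $b$ largest and $b$ smallest received values. It then averages the remaining values and its own, with weight $1/n_j$ each. A *block* consists of $J-1\ge1$ rounds followed by the step $w_j\leftarrow w_j-h\nabla f_j(w_j)$. RESIST repeats blocks (Fang et al., 2026, Algorithm 1). We write $W(s)\in\mathbb R^{M\times d}$ for the models after $s$ blocks.

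A *filtered graph* is obtained by deleting exactly $2b$ incoming links at each node. A node *listens* to itself and to the neighbors whose links it keeps. A set of nodes is *closed* if its members listen only to members.

**Assumption 2.1.** Every degree is at least $2b+1$, and no filtered graph has two disjoint nonempty closed sets.

We call such networks *admissible*. In each filtered graph, the unique minimal closed set has at least two nodes, and every node has a listening path to each of them. These nodes are the *sources*. Thus Assumption 2.1 is the connectivity assumption of Fang et al.

### 2.2 Man-in-the-middle attack model

In each round, the attacker sees the messages and replaces those on at most $b$ incoming links of each node. This budget is shared by all $d$ coordinates. An attack is *static* if it always uses the same links.

### 2.3 Problem statement

Suppose that every node has the loss $f(w)=\frac12w^THw$, where $H$ is positive definite with extreme eigenvalues $\mu\le L$. Let $0<h\le 2/(\mu+L)$. Define $J^*(M,b)$ as the least $J_0\ge2$ such that, for all $J\ge J_0$, the iterates are bounded on every admissible $M$-node network, under every initialization and attack. Any convergence theorem that replaces (1) by a smaller threshold at this stepsize must have threshold at least $J^*(M,b)$.

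The answer depends on

$$
A=I-hH,\qquad \Lambda=\operatorname{spr}(|A|).
$$

**Proposition 2.2.** *If $\Lambda\le1$, then $J^*(M,b)=2$.*

*Proof.* Let $m_k(s)=\max_j|W_{jk}(s)|$. Trimming keeps each coordinate within the range of the true values, so $m(s)\le|A|^sm(0)$ entrywise. The symmetric matrix $|A|$ has bounded powers. ∎

The case $\Lambda>1$ arises already for $d=3$. If $H$ has diagonal entries $1$ and off-diagonal entries $3/4$, then $L/\mu=10$ and $\Lambda=1+h/2$ for every allowed $h$.

## 3 Geometric Mixing on Undirected Networks

### 3.1 Supporting lemma for the mixing step

Fix a coordinate, with true values $x\in\mathbb R^M$. Let $(T^-x)_j$ be the average of $x_j$ and the $D_j-2b$ smallest values among the neighbors of $j$. Define $T^+$ in the same way using the largest values.

**Lemma 3.1.**

*(a) Under any attack, one round produces $x'$ with $T^-x\le x'\le T^+x$.*

*(b) Fix $b$ attacked incoming links at each node. Call a stochastic matrix $Y$* realizable *if each row $j$ has diagonal entry $1/n_j$, entries at most $1/n_j$ on unattacked incoming links, and zeros elsewhere. In every round the attacker can enforce $x'=Yx$, choosing a separate realizable $Y$ for each coordinate.*

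*Proof.* (a) For $b<i\le D_j-b$, the $i$th smallest received value lies between the $(i-b)$th and $(i+b)$th smallest true values.

(b) In the given coordinate, send the same number on all $b$ attacked links into $j$. Let this number increase from the smallest unattacked value to the largest. The output moves continuously from the minimum of $(Yx)_j$ over realizable rows to its maximum. The numbers for different coordinates can be chosen independently. ∎

### 3.2 A mixing rate whose base does not depend on the degrees

Let $B_b$ be the unique solution $B>4b$ of

$$
B=4b\log B+2b+1. \tag{2}
$$

Then $B_1<13.4$, and $B_b=(4+o(1))\,b\log b$ as $b\to\infty$.

**Theorem 3.2.** *Let $\mathcal G$ be admissible, and suppose $T^-x(t)\le x(t+1)\le T^+x(t)$ for all $t$. Put*

$$
\delta=\frac1{12MB_b^M},\qquad T_0=\lceil M^2\log(1/\delta)\rceil .
$$

*Then $\operatorname{osc}(x(T_0))\le(1-\delta)\operatorname{osc}(x(0))$. In particular, the oscillation falls by a factor $e$ every*

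$$
T_{\rm mix}=T_0\lceil1/\delta\rceil=O\big(M^4B_b^M\log B_b\big)
$$

*rounds.*

The proof is in Appendix A. The classical argument loses a factor equal to the degree at every step of a path. We instead follow the logarithms of the distances to the extreme values. The contributions of edges used in both directions then cancel over time, and only the $2bM$ deleted links have to be paid for.

## 4 Convergence Analysis Under Strong Convexity

**Theorem 4.1.** *Let $f$ be $\mu$-strongly convex and $L$-smooth, with minimizer $w^*$. Suppose $\|\nabla f_j(w)-\nabla f(w)\|_2\le\zeta$ for all $j$ and $w$. Let $\mathcal G$ be admissible, $0<h\le2/(\mu+L)$, and $J>T_{\rm mix}\lceil\log(8M)\rceil$. Under any attack, $E(s)=\max_j\|w_j(s)-w^*\|_2$ satisfies*

$$
E(s)\le q^sE(0)+sq^{s-1}S(0)+7\sqrt M\,\zeta/\mu .
$$

*Here $q=\max\{1-h\mu,1/2\}$, and $S(s)$ is the length of the diagonal of the smallest axis-parallel box containing the models.*

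*Proof.* The rounds of a block keep the models in their box. By Theorem 3.2, they shrink the diagonal to at most $S(s)/(8M)$. The map $w\mapsto w-h\nabla f(w)$ is $(1-h\mu)$-Lipschitz. Hence the models have Euclidean diameter at most $S(s)/(8M)+2h\zeta$ after the gradient step.

In each coordinate, $\operatorname{osc}(x)^2\le2\sum_j(x_j-x_1)^2$. Summing over coordinates shows that the diagonal is at most $\sqrt{2M}$ times the diameter. Therefore $S(s+1)\le S(s)/2+2\sqrt{2M}\,h\zeta$, and so

$$
S(s)\le2^{-s}S(0)+4\sqrt{2M}\,h\zeta .
$$

The rounds move each model by at most $S(s)$. Thus $E(s+1)\le(1-h\mu)E(s)+S(s)+h\zeta$, and unrolling this recursion proves the claim. ∎

For identical losses $\zeta=0$, so convergence is exact and geometric.

## 5 Lower Bounds for Identical Quadratic Losses

We say that RESIST *can be made to diverge* if some static attack makes $\|W(s)\|$ grow exponentially in $s$, for every initialization outside a proper linear subspace. This includes initializations arbitrarily close to the common minimizer.

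### 5.1 The worst-case network

Let

$$
\rho_b=b+1+\sqrt{b^2+2b},
$$

so that $\rho_b+\rho_b^{-1}=2b+2$ and $\rho_1=2+\sqrt3$.

**Theorem 5.1.** *Suppose $\Lambda>1$. There is $M_0=M_0(H,h)$ such that the following holds for all $M\ge M_0$ and $b\ge1$. If*

$$
241M^4\le J\le \rho_b^{\,M-40bd}\,M^{-44d}, \tag{3}
$$

*then RESIST can be made to diverge on an admissible $M$-node network. The network depends only on $M$, $b$, and $d$.*

The proof is in Appendix C. The network is a clique with $2d$ short arms and one long arm. Each short arm holds a sign pattern that makes the gradient step enlarge one coordinate. Between gradient steps, the clique and the long arm store the two enlarged values of each coordinate.

**Corollary 5.2.** *Fix $H$ and $h$ with $\Lambda>1$. For large $M$ and $1\le b\le M/(80d)$,*

$$
\rho_b^{\,M-40bd}M^{-44d}\le J^*(M,b)\le M^5B_b^M .
$$

*Hence $\log J^*(M,b)=\Theta(M\log(b+1))$. If $b\to\infty$ and $b=o(M)$, then $\log J^*(M,b)=(1+o(1))M\log b$.*

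*Proof.* The interval (3) is nonempty in this range. Apply Theorem 5.1 at its largest integer, and Theorem 4.1 with $\zeta=0$. ∎

Together with Proposition 2.2, this covers every positive definite quadratic: the threshold is either $2$ or exponential in $M$. Condition (1) lies far above the interval (3), so there is no conflict with the theorems of Fang et al.

**Remark 5.3.** The recursion analyzed by Fang et al. evaluates the gradient at the start of the block, whereas their Algorithm 1 evaluates it after the rounds. For that recursion, Theorem 5.1 holds for every positive definite $H$ and every $h>0$, even when $d=1$. See Appendix C.4.

### 5.2 Networks of large diameter

The next result needs no special network. It uses the loss on $\mathbb R^6$ with Hessian

$$
H_{kl}=\cos\frac{2\pi(k-l)}5+\frac14\,\mathbf 1\{k=l\},\qquad 1\le k,l\le6. \tag{4}
$$

The cosine part is the Gram matrix of the vertices of a regular pentagon, with one vertex repeated. Its nonzero eigenvalues are $5/2$ and $7/2$, so $\mu=1/4$ and $L=15/4$.

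**Theorem 5.4.** *There is an absolute constant $C$ with the following property. Let $\mathcal G$ be admissible, with maximum degree $D$. Suppose it has a $b$-regular spanning subgraph whose edges can be removed without disconnecting $\mathcal G$. If $0<h\le1/2$, $J\ge2$, and*

$$
CM^4\le\frac Jh\le\frac1{CM^2}\exp\Big(\frac{b\operatorname{diam}(\mathcal G)}{2800\,D}\Big), \tag{5}
$$

*then RESIST with the common Hessian (4) can be made to diverge on $\mathcal G$.*

The proof is in Appendix D. We have not optimized the constants.

**Example 5.5 (Ring lattices).** Place an even number $M>4b+2$ of nodes on a cycle. Join those at distance at most $k=2b+1$.

This network is admissible. Suppose two closed sets were disjoint. Choose $a$ in one and $a'$ in the other, with no member of either set strictly between them in the clockwise direction. Each of $a,a'$ listens to $k+2$ members of its own set. All these $2k+4$ nodes lie in $[a-k,a]\cup[a',a'+k]$, which has at most $2k+2$ nodes. This is a contradiction.

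For the spanning subgraph, take the edges of lengths $2,\dots,\lfloor b/2\rfloor+1$. If $b$ is odd, add the matching $\{2i,2i+k\}$. The diameter of the ring lattice is at least $M/(4b+2)$.

Consequently, once $J/h$ exceeds a constant depending on $b$, RESIST can be made to diverge on a ring lattice with $O_b(\log(J/h))$ nodes. This covers $J=2$ with any sufficiently small stepsize, which is the constant-stepsize form of BRIDGE-T (Fang, Yang, and Bajwa, 2022).

## 6 Consequences for Statistical Learning

With identical losses and identical initial models, there is no disagreement to amplify. Sampling noise supplies one.

**Corollary 6.1.** *In the setting of Theorem 5.1, let $f_j$ be the average of $\frac12(w-z)^TH(w-z)$ over $N$ samples $z$. Suppose all $MN$ samples are i.i.d. from a distribution with a density. For every $N$ and every deterministic initialization, the same static attack makes the iterates diverge almost surely.*

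*Proof.* Let the rows of $\bar Z$ be the local sample means. Appendix C constructs a linear block map $\mathcal L$ with an eigenvalue $\nu$ of modulus greater than one. Here $W(s+1)=\mathcal LW(s)+h\bar ZH$. Let $\psi\ne0$ be a complex linear functional with $\psi\mathcal L=\nu\psi$. Each block multiplies

$$
\psi(W(s))+\frac{h\,\psi(\bar ZH)}{\nu-1}
$$

by $\nu$. Since $\bar ZH$ has a density, this quantity is almost surely nonzero at $s=0$. ∎

Thus, for $J$ in the interval (3), no amount of data makes the bounded-iterates assumption valid.

## 7 Conclusion

On undirected networks, the doubly exponential round requirement of RESIST can be reduced to $\exp(O(M\log(b+1)))$. This order cannot be improved, even for identical quadratic losses and static attacks.

The exact base remains open between $\rho_b\approx2b+2$ and $B_b\sim4b\log b$. On a given network, our attacks also need polynomially many rounds to rearrange the models, so they do not decide stability below the intervals (3) and (5). Finally, the lower bounds concern coordinate-wise trimming. They do not apply to rules whose output stays in the convex hull of the true models.

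## Appendix A: Proof of Theorem 3.2

Normalize so that $\min x(0)=0$ and $\max x(0)=1$. Suppose that $\operatorname{osc}(x(T_0))>1-\delta$. The minimum never decreases and the maximum never increases. Hence $\min x(t)<\delta$ and $\max x(t)>1-\delta$ for all $t\le T_0$.

### A.1 An inequality for one round

Call $j$ *low* at time $t$ if $x_j(t)\le1/2$, and *high* otherwise. Let $\mathcal H_t$ be the filtered graph in which low nodes delete their $2b$ largest neighbors and high nodes delete their $2b$ smallest. An *arc* $j\to i$ means that $j$ listens to $i$. Loops count as arcs.

Put $c=1/(2M)$ and

$$
y_j(t)=\delta+\min\{x_j(t),1-x_j(t),c\},\qquad u_j(t)=\log y_j(t)\in[\log\delta,0].
$$

For an arc $j\to i$ of $\mathcal H_t$, set $y_{ji}=y_i(t)$ if the two nodes are on the same side, and $y_{ji}=\delta+c$ otherwise. In both cases $y_{ji}\ge y_i(t)$.

We claim that

$$
y_j(t+1)\ge\frac1{n_j}\sum_{i:\,j\to i}y_{ji}.
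$$

Let $j$ be low. Its self-weight gives $1-x_j(t+1)\ge1/(2n_j)\ge c$, so $y_j(t+1)=\delta+\min\{x_j(t+1),c\}$. The claim follows from $x(t+1)\ge T^-x(t)$, because $\min\{\cdot,c\}$ is nondecreasing and concave. The argument for high nodes is symmetric.

With $z_{ji}=y_{ji}/y_j(t+1)$, we therefore have $\sum_{\rm arcs}(z_{ji}-1)\le0$. Let $\Psi(a)=a\log a-a+1$, with $\Psi(0)=1$. Since $a\log z\le\Psi(a)+z-1$, any nonnegative arc weights $a_{ji}$ satisfy

$$
\sum_{\rm arcs}a_{ji}\log z_{ji}\le\sum_{\rm arcs}\Psi(a_{ji}). \tag{6}
$$

This is the entropy duality familiar from Donsker and Varadhan (1975). We apply it with

$$
a=a^{\rm tok}+\theta a^{\rm path},\qquad\theta=B_b-4b\ge1,
$$

where the two parts are defined next.

### A.2 The path weights

Choose a source of $\mathcal H_t$. If it is high, let $j_1$ be a node with the smallest value. If it is low, let $j_1$ be a node with the largest value. In either case $y_{j_1}(t)\le2\delta$.

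Follow a simple listening path from $j_1$ toward the source, and stop at its first change of side. This gives $j_1\to\dots\to j_m\to j_{m+1}$. Let $a^{\rm path}$ equal $1$ on these $m$ arcs and on the loops of all nodes other than $j_1,\dots,j_m$. It is zero elsewhere.

Put $U(t)=\sum_ju_j(t)$. Every node is the tail of exactly one selected arc, and the last path arc has $y_{ji}=\delta+c$. Therefore

$$
\sum a^{\rm path}_{ji}\log z_{ji}=U(t)-U(t+1)+\log\frac{\delta+c}{y_{j_1}(t)}\ge U(t)-U(t+1)+\log\frac c{2\delta}. \tag{7}
$$

### A.3 The token weights

Let $\mathcal E$ be the edge set. Give each edge two tokens, placed one at each endpoint at time $T_0$. We move the tokens backward in time. Suppose an endpoint holds at least one token of an edge at time $t+1$, and listens along that edge in $\mathcal H_t$. It then sends exactly one of these tokens to the other endpoint. All other tokens stay where they are, using loops.

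Let $a^{\rm tok}$ count the tokens that use each arc. Every non-loop arc carries at most one. Since $\log z_{ji}\ge u_i(t)-u_j(t+1)$, the contribution of each token telescopes:

$$
\sum_{t<T_0}\sum a^{\rm tok}_{ji}\log z_{ji}\ge-2|\mathcal E|\log(1/\delta). \tag{8}
$$

We next show that each loop carries at most $4b$ tokens. Suppose both tokens of an edge are at $j$ at time $t+1$. At most one arrived in the preceding move, so $j$ already held one at time $t+2$. No token left $j$, so $j$ deleted that link in $\mathcal H_{t+1}$. Hence the number of tokens of this edge that stay at $j$ in the move to time $t$ is at most

$$
\mathbf 1\{j\text{ deletes the link in }\mathcal H_t\}+\mathbf 1\{j\text{ deletes the link in }\mathcal H_{t+1}\}.
$$

Summing over the edges at $j$ gives at most $4b$.

There are $2|\mathcal E|-2bM$ non-loop arcs, and at least $2|\mathcal E|-4bM$ tokens move. So at most $2bM$ non-loop arcs carry no token.

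### A.4 Completing the proof

We bound the right side of (6). The non-loop arcs outside the path contribute at most $2bM$, because $\Psi(1)=0$ and $\Psi(0)=1$. The loop of a node other than $j_1,\dots,j_m$ contributes at most $\Psi(\theta+4b)$. For each of $j_1,\dots,j_m$, the loop and the outgoing path arc contribute at most

$$
\Psi(4b)+\Psi(\theta+1)\le\Psi(\theta+4b),
$$

by convexity and $\Psi(1)=0$. By (2), the total is at most

$$
M\big(\Psi(B_b)+2b\big)=\theta M\log B_b .
$$

Sum (6) over $t<T_0$, insert (7) and (8), and divide by $\theta T_0$. Using $2|\mathcal E|/\theta+M\le M^2$, we obtain

$$
\log\frac c{2\delta}\le M\log B_b+\frac{M^2\log(1/\delta)}{T_0}\le M\log B_b+1 .
$$

The left side equals $M\log B_b+\log3$, a contradiction. ∎

## Appendix B: Preliminaries for the Lower Bounds

Both attacks prescribe a periodic sequence of realizable matrices for each coordinate. One period of RESIST is then a linear map $\mathcal L$ on $\mathbb R^{M\times d}$, and it suffices to prove $\operatorname{spr}(\mathcal L)>1$.

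We read a product of stochastic matrices as a *backward walk*. The final value at node $j$ is the expected initial value at the endpoint of a walk that starts at $j$ and uses the matrices in reverse order.

The following lemma deduces instability from growth over a finite time.

**Lemma B.1.** *Let $\mathcal L_0$ have rank at most $m$ and norm at most $C_0$, where $C_0\ge1$. Let $0<\gamma\le1$ and $Z=(4C_0(m+2)/\gamma)^{m+2}$. If $\|\mathcal L-\mathcal L_0\|\le1/(2Z)$ and $\|\mathcal L^q\|>2Z(1+\gamma)^{q+1}$ for some $q$, then $\operatorname{spr}(\mathcal L)>1$.*

*Proof.* Apply the Cayley–Hamilton theorem on the range of $\mathcal L_0$. This gives $\prod_{i=1}^{m+1}(\mathcal L_0-\nu_i)=0$ with all $|\nu_i|\le C_0$. Hence

$$
(z-\mathcal L_0)^{-1}=\sum_{k=0}^m\frac{\prod_{i\le k}(\mathcal L_0-\nu_i)}{\prod_{i\le k+1}(z-\nu_i)} .
$$

One of the radii $R=1+\gamma l/(m+2)$, $1\le l\le m+2$, differs from every $|\nu_i|$ by at least $\gamma/(2m+4)$. On the circle $|z|=R$, the resolvent of $\mathcal L_0$ has norm at most $Z$. That of $\mathcal L$ therefore has norm at most $2Z$. If $\operatorname{spr}(\mathcal L)\le1$, Cauchy's formula gives $\|\mathcal L^q\|\le2ZR^{q+1}$, a contradiction. ∎

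## Appendix C: Proof of Theorem 5.1

### C.1 The network

Take $M\ge2^{14}$, and set $\rho=\rho_b(1-1/M)\ge2$ and $P=40M^4$. Let $g$ and $r$ be the least positive integers with $\rho^g\ge2M$ and $\rho^r\ge M^7$. Put $K=g+2b$, and define three classes of offsets:

$$
O_0=\{1\},\qquad O_1=\{g+1,\dots,g+b\},\qquad O_2=\{g+b+1,\dots,g+2b\}.
$$

An *arm* of length $\ell$ has nodes at depths $1,\dots,\ell$. For each $o\in O_a$, $a\in\{0,1,2\}$, the node at depth $i$ is joined to the node at depth $i-o$. When $i-o\le0$, this neighbor is a *hub node* labeled by the arm, the depth $i-o$, and the class $a$.

We create all $3K$ such hub nodes for each arm, with depths $1-K,\dots,0$. All hub nodes are joined into one clique. Each has at most $b$ neighbors outside the hub. The hub node of depth $0$ and class $0$ is the *port* of its arm.

There are $2d$ short arms of length $K+2r$, labeled $(l,\sigma)$ with $1\le l\le d$ and $\sigma=\pm1$. One long arm, of length $\ell_0$, uses the remaining nodes. Thus $\ell_0-K=M-(8d+4)K-4dr$. From $\rho^K\le2M\rho^{2b+1}$, $\rho^r\le\rho M^7$, and (3),

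$$
\rho^{\ell_0-K}\ge\tfrac14\rho_b^{M-40bd}(2M)^{-12d}M^{-28d}\ge M^3J. \tag{9}
$$

In particular, $\ell_0>K$. The *bottom* of an arm of length $\ell$ consists of the depths greater than $\ell-K$. The *core* of a short arm consists of the depths greater than $r$.

The network is admissible. Every arm node has $2b+1$ shallower neighbors, so every nonempty closed set contains a hub node. It then contains all but at most $2b$ hub nodes. The hub has more than $4b$ nodes, so any two such sets meet.

At an arm node of depth $i$, we attack the links from depths $i-o$, $o\in O_1$. At a hub node, we attack any $b$ links from non-port hub nodes.

### C.2 Three operations

Each node will omit $b$ unattacked links and average uniformly over itself and the other unattacked links. Such matrices are realizable.

**Hold.** An arm node of depth $i$ omits the links from depths $i-o$, $o\in O_2$. Outside the bottom, the walk moves uniformly among $i-1$, $i$, $i+1$, and $2b$ depths greater than $i+g$. We have

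$$
\rho+\rho^{-1}\le\rho_b+\rho_b^{-1}-\frac{\rho_b}{2M}\le2b+2-\frac bM,\qquad 2b\rho^{-g}\le\frac bM .
$$

So $V(i)=\rho^{-i}$ does not increase in expectation outside the bottom. From the bottom, its next value is at most $\rho^{K-\ell}$. By optional stopping, for $0\le i_1<i_0$,

$$
\Pr\{\text{the walk from depth }i_0\text{ reaches depth }i_1\text{ within }t\text{ steps}\}\le(t+1)\,\rho^{\,i_1-\min\{i_0,\ell-K\}}. \tag{10}
$$

**Write.** The hub is *sealed*: each hub node omits all its links from arms, and enough links from non-port hub nodes to make $b$ omissions. A walk cannot leave a sealed hub.

Each node of the arm being written omits its $b$ deepest unattacked neighbors. At a node of full degree, the $2b+2$ remaining displacements sum to $-b^2$, so their mean is at most $-1/4$. At any other node, they form a nonempty initial segment of the same increasing list, so their mean is no larger. The self-weight is at most $1/2$, and hence the drift is at most $-1/8$.

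The expected time to enter the hub is therefore at most $8M$ from any node of the arm. Applying Markov's inequality on successive intervals of length $16M$, the walk is in the hub after $P$ steps except with probability at most $e^{-M}$.

**Read.** All arms hold. The hub is sealed, except that the port of the chosen arm keeps its link to that arm and omits $b$ links from non-port hub nodes instead. Every hub node listens to this port. From the hub, the walk therefore enters the arm in two steps with probability at least $M^{-2}$.

Inside the arm, it reaches the bottom before the hub with probability at least $1-1/\rho\ge1/2$, by the supermartingale $V$. Its drift outside the bottom is at least $4/5$, so it reaches one of the two in expected time at most $2M$. Thus, from anywhere in the hub or the arm, it visits the bottom within $10M$ steps with probability at least $1/(4M^2)$. It does so within $P$ steps except with probability at most $e^{-M}$.

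### C.3 The attack

In coordinate $k$, say that arm $(l,\sigma)$ *requests* the sign $\sigma\operatorname{sgn}(A_{lk})$, where $\operatorname{sgn}(0)=1$. In every block, the attacker runs the following stages in coordinate $k$. Arms that are not being written hold.

1. Read arm $(k,+1)$.
2. Write the long arm.
3. Read arm $(k,-1)$.
4. Wait with the hub sealed.
5. Write the arms that request $-1$.
6. Read the long arm.
7. Write the arms that request $+1$.

Stage 4 lasts $J-1-6P\ge0$ rounds. Each other stage lasts $P$ rounds.

Consider the backward walk from the core of an arm that requests $+1$. It enters the hub in stage 7 and visits the bottom of the long arm in stage 6. By (9) and (10), it stays in that arm through stage 3, except with probability at most $M^{-3}$. It returns to the hub in stage 2. In stage 1 it visits the bottom of arm $(k,+1)$, and by (10) it then stays in that arm's core.

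Now consider the walk from the core of an arm that requests $-1$. By (10), it stays in its arm during stages 7 and 6. It enters the hub in stage 5 and remains there in stage 4. In stage 3 it visits the bottom of arm $(k,-1)$, and by (10) it then stays in that arm's core.

In either case, the probability that any of these statements fails is at most

$$
4e^{-M}+6P\rho^{-r}+M^{-3}\le\eta:=M^{-2}.
$$

Choose a nonzero $\xi\ge0$ with $|A|\xi=\Lambda\xi$. Initialize coordinate $k$ to $\sigma\xi_k$ on the core of arm $(k,\sigma)$, and to zero elsewhere. We claim that, for $s\le M^2/4$,

$$
|W_{jk}(s)|\le\Lambda^s\xi_k\ \text{ for all }j,\qquad \sigma W_{jk}(s)\ge(1-2\eta s)\Lambda^s\xi_k\ \text{ on the core of }(k,\sigma). \tag{11}
$$

The first bound is preserved by stochastic matrices and grows by the factor $\Lambda$ under $A$. For the second, suppose (11) holds at $s$. After the rounds of the next block, every node $j$ in the core of $(l,\sigma)$ satisfies

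$$
\sigma\operatorname{sgn}(A_{lk})\,W_{jk}\ge(1-2\eta(s+1))\Lambda^s\xi_k\quad\text{for all }k .
$$

Multiplying by $|A_{lk}|$ and summing over $k$ gives (11) at $s+1$ in coordinate $l$.

The block map therefore satisfies $\|\mathcal L^q\|\ge\Lambda^q/2$ for $q=\lfloor M^2/4\rfloor$. Apply Lemma B.1 with $\mathcal L_0=\mathcal L$, $m=Md$, $C_0=\|A\|$, and $\gamma=\min\{1,(\Lambda-1)/2\}$. Since $\log Z=O(M\log M)$, its hypothesis holds for $M\ge M_0(H,h)$. Hence $\operatorname{spr}(\mathcal L)>1$. ∎

### C.4 Proof of Remark 5.3

Run the stages for coordinate $1$ in every coordinate, but let arm $(1,\sigma)$ request $-\sigma$. Let $Q$ be the product of the resulting matrices. The recursion in Remark 5.3 is $W\mapsto QW-hWH$. Along an eigenvector of $H$ with eigenvalue $\mu$, it becomes $x\mapsto Qx-h\mu x$.

Put $\Lambda'=1+h\mu$. Start with $x=\sigma$ on the core of $(1,\sigma)$ and zero elsewhere. The same induction gives $\|x(s)\|\le(\Lambda')^s$, and $(-1)^s\sigma x_j(s)\ge(1-2\eta s)(\Lambda')^s$ on that core. Lemma B.1 applies as before. ∎

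## Appendix D: Proof of Theorem 5.4

Attack both directions of every edge in the $b$-regular subgraph. Let $\mathcal G'$ be the connected graph that remains, and measure distances in $\mathcal G'$. Put

$$
\lambda=\frac b{2D}\le\frac14,\qquad \ell=\lfloor\operatorname{diam}(\mathcal G)/6\rfloor,\qquad P=40M^4 .
$$

For large $C$, condition (5) forces $M$ and $\ell$ to be large. In particular, $\ell\ge\operatorname{diam}(\mathcal G)/7$.

Choose *sites* $v_0,\dots,v_6$ at spacing $\ell$ along a shortest path. Let $U_p$ be the ball of radius $\ell/10$ around $v_p$.

### D.1 Copying values between sites

**Lemma D.1.** *Partition the sites into groups of consecutive sites, and choose one site of each group as its center. There is a realizable $Y$ such that, for all $t\ge P$:*

*(a) a walk started in $U_p$ is, at time $t$, in the ball around the center of the group of $v_p$, except with probability at most $9M^2te^{-\lambda\ell/200}$;*

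*(b) $Y^t$ is within $e^{-M}$ in norm of a matrix of rank at most $7$.*

*Proof.* We use exponentially tilted conductances, as in the biased walks of Azar et al. (1996). The *segment* of a group is the part of the chosen path between its first and last sites. For a node $a$ in a segment, let $\kappa(a)$ be $1/40$ of its distance to that segment's center. Define

$$
\phi_j=\min_a\{\operatorname{dist}(j,a)+\kappa(a)\},
$$

where $a$ ranges over the nodes of all segments. This function is $1$-Lipschitz and vanishes at the centers. Every other node has a neighbor with smaller $\phi$: move toward a minimizing $a$, or toward the center if $a=j$.

Set $Y_{jj}=1/n_j$. Divide the remaining weight among the neighbors $i$ in $\mathcal G'$ in proportion to $e^{-\lambda\phi_i}$. Each receives at most

$$
\frac{D_j-2b}{n_j}\cdot\frac{e^{2\lambda}}{D_j-b}\le\frac1{n_j},
$$

so $Y$ is realizable. It is reversible, with conductances $c_{ij}=e^{-\lambda(\phi_i+\phi_j)}$ and weights $\pi_j=\frac{n_j}{n_j-1}\sum_{i\sim j}c_{ij}$. These weights satisfy

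$$
\tfrac34e^{-2\lambda\phi_j}\le\pi_j\le3Me^{-2\lambda\phi_j}.
$$

Since $(Y^t)_{ji}\le\pi_i/\pi_j$, a union bound gives, for $R>0$,

$$
\Pr\{\phi\text{ rises at least }R\text{ above its starting value within }t\text{ steps}\}\le4M^2te^{-2\lambda R}. \tag{12}
$$

Let $x$ vanish at the centers. Apply the Cauchy–Schwarz inequality along a descending path from each node $j$. Every conductance on this path is at least $e^{-2\lambda\phi_j}$, so

$$
\sum_j\pi_jx_j^2\le3M^3\sum_{\rm edges}c_{ij}(x_i-x_j)^2=3M^3\langle x,(I-Y)x\rangle_\pi .
$$

All eigenvalues of $Y$ are at least $-1+2/M$, because $Y_{jj}\ge1/M$. Hence the walk killed at the centers has $L^2(\pi)$ norm at most $1-1/(3M^3)$. By the min–max principle, $Y$ has at most $7$ eigenvalues whose modulus exceeds this number.

Passing from $L^2(\pi)$ to the maximum norm costs at most $(\sum_i\pi_i/\min_j\pi_j)^{1/2}\le2Me^{M/4}$. Moreover, $2Me^{M/4}e^{-P/(3M^3)}\le e^{-M}$. This proves (b). It also shows that the walk visits a center within $P$ steps, except with probability at most $e^{-M}$.

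For (a), the walk starts with $\phi\le\ell/10+6\ell/40=\ell/4$. Distinct segments are at least $\ell$ apart. As long as $\phi<\ell/3$, the walk thus stays within distance $\ell/3$ of its own segment, where the only center is its own. If $\phi<\ell/400$ at all times after it visits this center, it stays within distance $\ell/10$ of the center. Apply (12) from the start with $R=\ell/12$, and from the first visit with $R=\ell/400$. Adding the three failure probabilities proves (a). ∎

### D.2 The ideal cycle is unstable

Let $I_k=\{k,\dots,k+3\}$ for $k\le3$, and $I_k=\{k-3,\dots,k\}$ for $k\ge4$. Write $I_k=\{p_k+1,\dots,q_k\}$, so that $p_k<k\le q_k$.

For a $6\times6$ matrix $F$, let $F^\sharp$ keep the entries $(k,l)$ with $l\in I_k$ and set the others to zero. Then $I^\sharp=I$. The fifth roots of unity sum to zero, so

$$
H^\sharp\mathbf 1=\Big(\tfrac14-\cos\tfrac{2\pi}5\Big)\mathbf 1,\qquad\text{with}\quad\tfrac14-\cos\tfrac{2\pi}5<-\tfrac1{20}.
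$$

Fix a small absolute constant $\alpha\le1/2$, and put $n=\lceil\alpha/h\rceil$. If $n=1$, then $(A^n)^\sharp$ has an eigenvalue at least $1+\alpha/20$. Otherwise $\alpha\le nh\le2\alpha$, and $(A^n)^\sharp=I-nh(H^\sharp+O(\alpha))$. By continuity of eigenvalues, we can choose $\alpha$ so that in both cases

$$
\operatorname{spr}\big((A^n)^\sharp\big)\ge1+2\gamma,\qquad\gamma=\alpha/80 .
$$

In both cases $nh\le1$. Since $\|H\|\le7$, we also have $\|A^n\|\le e^7$.

Define a linear map $\mathcal K$ on site values $X\in\mathbb R^{7\times6}$ in two steps. First, in each coordinate $k$, sites $0,\dots,k-1$ copy site $p_k$, and sites $k,\dots,6$ copy site $q_k$. Second, every site applies $A^n$.

Put $(\partial X)_k=X_{q_k,k}-X_{p_k,k}$. After the copying, sites $q_k$ and $p_k$ differ in coordinate $l$ by $(\partial X)_l\mathbf 1\{l\in I_k\}$. Hence $\partial\mathcal K=(A^n)^\sharp\partial$. The map $\partial$ is onto, so

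$$
\operatorname{spr}(\mathcal K)\ge1+2\gamma. \tag{13}
$$

### D.3 The actual cycle is unstable

For $1\le k\le6$, let $Y_k$ be the matrix of Lemma D.1 for the groups $\{0,\dots,k-1\}$ and $\{k,\dots,6\}$, with centers $p_k$ and $q_k$. Let $Y_0$ be the matrix for seven singleton groups.

A period consists of $n_0+n$ blocks, where $n_0=\lfloor P/(J-1)\rfloor$. For large $C$, its number of rounds $T=(n_0+n)(J-1)$ lies in $[2P,2J/h]$. Coordinate $k$ uses $Y_k$ in the first $P$ rounds. All coordinates use $Y_0$ in the remaining rounds. Let $\mathcal L$ be the period map. Below, $o(1)$ denotes a quantity that tends to zero as $C\to\infty$, uniformly over all parameters satisfying (5).

Since $n_0h\le2Ph/J\le80/C$, omitting the first $n_0$ gradient steps changes $\mathcal L$ by $o(1)$. The other $n$ gradient steps occur after round $P$. They commute with $Y_0$, because all nodes use the same $A$ and all coordinates use the same $Y_0$. So, up to $o(1)$, the map $\mathcal L$ applies $Y_0^{T-P}Y_k^P$ in each coordinate $k$ and then $A^n$ at each node.

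By Lemma D.1(b), $\mathcal L$ is within $o(1)$ of a map $\mathcal L_0$ of rank at most $42$ and norm at most $C_0=e^7+1$.

By (5), the failure probability in Lemma D.1(a) is at most $18/C$ for $P\le t\le T$. Suppose $W$ and $X$ are bounded by an absolute constant, and $W$ is within $o(1)$ of row $p$ of $X$ on each ball $U_p$. Then $\mathcal LW$ is within $o(1)$ of row $p$ of $\mathcal KX$ on each $U_p$. Start with $W$ equal to the rows of $X$ on the balls and zero elsewhere. Induction and (13) give, for each fixed $q$,

$$
\|\mathcal L^q\|\ge\|\mathcal K^q\|-o(1)\ge(1+2\gamma)^q-o(1).
$$

The number $Z$ in Lemma B.1 is now an absolute constant. Choose $q$ with $(1+2\gamma)^q>2Z(1+\gamma)^{q+1}+1$, and then choose $C$ large enough. Lemma B.1 gives $\operatorname{spr}(\mathcal L)>1$. ∎
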